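# Pure exploration with an unknown low rank kernel: how many arms must an oblivious sampler probe together?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pure exploration among $N$ arms whose rewards fluctuate through $d$ common factors. The kernel matrix is unknown, and $m$ entries of each reward vector may be probed. For kernels with independent random rows and arbitrary mean rewards, we determine the number of rounds needed for simple regret $\epsilon$, up to logarithmic factors, for every $m$. An oblivious sampler needs $N/\epsilon^2$ rounds if $m<d$, $N/\epsilon+1/\epsilon^2$ if $m=d$, and $N+1/\epsilon^2$ if $m>d$. An adaptive sampler with $m\le d$ needs $N+(1+N^{(d+3-3m)/(d+1-m)})/\epsilon^2$. Thus $N$ leaves the $1/\epsilon^2$ term at $m=d$ without feedback, and at $m=\lceil d/3\rceil+1$ with feedback. The bounds extend, and remain tight, when the rewards are only approximately low rank.

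## 1 Introduction

In pure exploration (Bubeck et al., 2009), a sampling strategy explores $N$ arms for $n$ rounds, and a recommendation strategy then names one arm. The simple regret is the amount by which its mean falls short of the best mean.

Liu, Nakamura, Hatano and Takimoto (2023) study this problem when each reward vector is a known kernel matrix times a random seed. Their sampler is *oblivious*: it never sees a reward. In their crowdsourcing example, the rows of the kernel describe workers and the seed describes a task. A platform assigns the tasks, but only the user sees the results. They leave the case of an unknown kernel open.

With one worker per task, an unknown kernel is of no help (Theorem 4). In this model, however, the realised rewards have low rank, and not only their means. If several workers receive the *same* task, a combination of their rewards may cancel its effect. This suggests a question.

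> How many workers must share a task before an unknown kernel becomes useful, and does the answer depend on whether the platform receives feedback?

With $d$ factors, exact cancellation takes $d+1$ workers. We show that the answer is $d$ for an oblivious platform and $\lceil d/3\rceil+1$ for an adaptive one.

The reason is approximate cancellation. If the row of an arm is at distance $\rho$ from the span of $m-1$ other rows, probing them together gives information of order $\rho^{-2}$ about its mean. For random rows, $\mathbb P[\rho\le y]$ is of order $y^{d-m+1}$. An oblivious sampler collects the average of $\rho^{-2}$, which diverges at a polynomial rate only when $m\ge d$. An adaptive sampler can aim for the best of $N^{m-1}$ sets.

There are two obstacles. The means of the helping arms are also unknown, and the good set has to be found in polylogarithmically many rounds per arm. We overcome both by expressing arms through nested pools of helpers, using almost convex combinations so that errors do not multiply.

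**Main contributions:** Let $\sigma$ bound the part of each reward that is not low rank. Put $\omega=\epsilon+\sigma$ and $\gamma=(m-1)/(d-m+1)$.

- We determine the sample complexity of oblivious samplers on random kernels (Theorems 2 and 4). At $m=d$ there is an intermediate regime. For $\sigma=0$ its simple regret is about $N/n+1/\sqrt n$, although no probed set satisfies an exact linear relation.
- We determine the sample complexity of adaptive samplers, with an explicit exponent for every $m$ and no assumed relation between $N$ and $\epsilon$ (Theorems 3 and 4).
- We show that random kernels are not the hardest ones, by constructing kernels with a larger exponent for three probes (Theorem 5).

**Table 1.** Rounds needed for simple regret $\epsilon$, multiplied by $\epsilon^2$, up to logarithmic factors. The last two rows are both upper and lower bounds.

| | $m<d$ | $m=d$ | $m>d$ |
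|---|---|---|---|
| Uniform allocation (Bubeck et al., 2009) | $N$ | $N$ | $N$ |
| Oblivious sampler | $N$ | $1+N\omega$ | $1+N\omega^2$ |
| Adaptive sampler | $1+N\omega^2+N^{1-2\gamma}$ | $1+N\omega^2$ | $1+N\omega^2$ |

**Related Work:** The closest work is that of Saad et al. (2023), who identify the best arm from joint probes with unknown covariance. Their main bound compares each arm with one better arm. It is of order at least $N/\epsilon^2$ on a random kernel with one arm $\epsilon$ above the rest. They also compare arms with convex combinations of others, but place no limit on the number of arms probed together.

For an unknown subspace and full information, Hazan et al. (2016) obtain regret independent of $N$. Without structure, $m$ probes only divide the effective number of arms by $m$ (Seldin et al., 2014). With known features, Ezer et al. (2026) study noise in the seed, and Maiti et al. (2026) separate adaptive from fixed designs. In matrix completion, $d+1$ entries per column can identify a generic subspace exactly (Pimentel-Alarcón et al., 2016), and two entries can estimate it (Cao et al., 2023). None of these works gives the thresholds above.

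Several techniques are borrowed. Estimating means through low-variance differences is the idea of multilevel Monte Carlo (Giles, 2008), and Schaden and Ullmann (2020) allow general coupled groups of bounded size. Our localisation step is a form of iterative multilateration (Savvides et al., 2001). The lower bounds raise one arm under common noise, as in Gerchinovitz and Lattimore (2016). Theorem 5 adapts the digits-and-convexity idea of Behrend (1946).

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$, $a(i)$ for a component of a vector, $u_i$ for the $i$-th row of a matrix $U$, and $e_i$ for a standard basis vector. An unmarked norm is Euclidean.

We fix integers $d\ge2$, $m\ge1$ and a number $L\ge8d$. Positive constants $c,C$ depend only on these and may change from line to line. Throughout, $N\ge2$, $0\le\sigma\le1$ and $0<\epsilon\le\epsilon_0(d,m,L)$. Put

$$\omega=\epsilon+\sigma,\quad \ell=\lceil\log_2(N/\epsilon)\rceil,\quad s=\min\{m-1,d\},\quad q=d-s,\quad \gamma=s/q.$$

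When $q=0$ we read $N^{-\gamma}$ as $0$. The notation $\tilde O$ hides a factor $C\ell^C$. We choose $\epsilon_0$ last, so $\ell$ exceeds every constant that the proofs require.

### 2.1 Pure exploration with several probes

In each round $t=1,\dots,n$:

1. The sampler chooses $S_t\subseteq[N]$ with $|S_t|\le m$.
2. The environment draws a reward vector $x_t$ with mean $\mu$.
3. The recommendation strategy receives $S_t$ and $(x_t(i))_{i\in S_t}$.

The recommendation $J_n$ has simple regret $r_n=\max_i\mu(i)-\mu(J_n)$. The sampler is *oblivious* if $(S_t)_{t\le n}$ is independent of the environment. It is *adaptive* if it may use earlier observations.

**Theorem 1** (Bubeck et al., 2009). *For rewards bounded by a constant, uniform allocation followed by recommending the empirically best arm gives $\mathbb E r_n\le\epsilon$ with $n=O(N\ln N/\epsilon^2)$.*

### 2.2 Low rank structure

The rewards are
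$$x_t=\mu+Uv_t+z_t,\qquad U\in\mathbb R^{N\times d},\quad\mu\in[-1,1]^N,$$
under two assumptions.

- **Kernel.** The rows are drawn once, independently, from the unit ball. Each has a density between $1/L$ and $L$ times the uniform density.
- **Seeds and noise.** Given $U$, the pairs $(v_t,z_t)$ are i.i.d. with mean zero, $\|v_t\|\le1$, $\|z_t\|_\infty\le\sigma$ and $\Sigma=\mathbb E[v_tv_t^\top]\succeq I/L$.

The row densities may differ. For example, an arbitrary kernel may be perturbed by Gaussian noise of fixed variance, with each row conditioned to lie in the ball. Both $\mu$ and the law of $(v_t,z_t)$ may depend on $U$. For $\sigma=0$ this is, up to scaling, the fixed-kernel model of Liu et al. with kernel $[\mu,U]$ and seed $(1,v_t)$.

Algorithms know only $N,d,m,L,\sigma,\epsilon$. Let $n_{\rm obl}$ and $n_{\rm ad}$ be the least $n$ for which an algorithm with the respective kind of sampler has $\mathbb Er_n\le\epsilon$ in every such environment. The expectation includes the draw of $U$.

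The upper bound on the densities gives, for every subspace $V$ of dimension at most $s$,
$$\mathbb P[\operatorname{dist}(u_i,V)\le y]\le Cy^q\qquad(y>0).\tag{1}$$

## 3 Main Result

We first describe a recommendation strategy shared by both algorithms. We then give the oblivious sampler, the adaptive sampler and the lower bounds. Theorem 1 supplies the upper bounds for $m=1$, so Sections 3.1–3.3 assume $m\ge2$.

### 3.1 Recommendation through nested pools

Call $T\subseteq[N]$ *$\eta$-rich* if for every $y\in\mathbb R^d$ there is $\beta\in\mathbb R^N$, supported on at most $s$ arms of $T$, with
$$\|\beta\|_1\le(1+1/\ell)\|y\|,\qquad\|U^\top\beta-y\|\le\eta\|y\|.$$

**Lemma 1.** *There is $\Lambda=C\ell^C\ge s$ such that, for $\epsilon\le\eta\le1$, any fixed set of at least $\Lambda\eta^{-q/s}$ arms is $\eta$-rich with probability at least $1-4^{-\ell}$.*

The proof is in the supplementary material.

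Put $\eta_k=2^{-k}\ell^{-4}$ and $N_k=\lceil\Lambda\eta_k^{-q/s}\rceil$. If $\eta_0<\omega$ or $N_0>N$, then $N=\tilde O(1+N\omega^2)$, and Theorem 1 already gives Theorems 2 and 3. Otherwise, let $K-1$ be the last $k$ with $\eta_k\ge\omega$ and $N_k\le N$. Then $K\le\ell$. The *pools* are $T_k=[N_k]$ for $k<K$, and $T_K=[N]$.

With $\eta_*=\eta_{K-1}$, we have
$$\eta_*=\tilde O(\omega+N^{-\gamma}),\qquad\sum_{k<K}|T_{k+1}|\eta_k^a=\tilde O(1+N\eta_*^a)\quad(a=1,2).\tag{2}$$
The first bound follows from the maximality of $K$. In the sum, the last term is $N\eta_*^a$. Every other term is $\tilde O(\eta_k^{a-q/s})$, and $\eta_k^{a-q/s}\le\max\{1,N\eta_*^a\}$ because $\eta_*^{-q/s}\le N$.

Let $W=U\Sigma^{1/2}$, with rows $w_i$. Call $\beta$ *$k$-admissible* if it is supported on at most $s$ arms of $T_k$ and $\|\beta\|_1\le1+3/\ell$. In that case $\|e_i-\beta\|_1\le3$. If $T_k$ is $\eta_k$-rich, then for every arm $i$,
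$$\|y-w_i\|\le\frac1{\ell\sqrt L}\ \Longrightarrow\ \|W^\top\beta-y\|\le2\eta_k\ \text{ for some $k$-admissible }\beta.\tag{3}$$
Indeed, richness applies to $\Sigma^{-1/2}y$, whose norm is at most $1+1/\ell$, and $\Sigma\preceq I$.

For $\tau\le1/2$, a *$\tau$-block on $S$* consists of $\lceil C\ell/\tau^2\rceil$ fresh rounds that probe $S$. For $f$ supported on $S$, let $\operatorname{av}(f)$ and $\operatorname{sd}(f)$ be the empirical mean and standard deviation of $f\cdot x_t$ in the block.

**Lemma 2.** *Given the past, with probability at least $1-2^{-(m+4)\ell}$, all $f$ supported on $S$ satisfy*
$$|\operatorname{av}(f)-f\cdot\mu|\le\tau\big(\|W^\top f\|+\sigma\|f\|_1\big),\qquad\big|\operatorname{sd}(f)-\|W^\top f\|\big|\le\tau\|W^\top f\|+\sigma\|f\|_1.$$

*Proof.* The vectors $\xi_t=\Sigma^{-1/2}v_t$ have identity covariance and norm at most $\sqrt L$. Apply Hoeffding's inequality entrywise. With the stated probability, their empirical mean has norm at most $\tau$, their empirical covariance is within $\tau$ of $I$ in operator norm, and the empirical mean of $z_t(j)$ is at most $\sigma\tau$ in absolute value for each $j\in S$. Now use $f\cdot x_t=f\cdot\mu+(W^\top f)\cdot\xi_t+f\cdot z_t$ and the triangle inequality for standard deviations. ∎

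Each algorithm below uses at most $2^{(m+2)\ell}$ blocks. The *good event* is that $T_k$ is $\eta_k$-rich for all $k<K$ and Lemma 2 holds in all blocks. It fails with probability at most $(\ell+1)4^{-\ell}\le\epsilon/4$.

Both algorithms play an $(\epsilon/\ell^3)$-block on each $i\in T_0$ and set $\hat\mu(i)=\operatorname{av}(e_i)$. This takes $\tilde O(\epsilon^{-2})$ rounds. Put
$$\tau_k=\epsilon/(\ell^3\eta_k)\le\ell^{-3}.$$
For $k=0,\dots,K-1$ and $i\in T_{k+1}\setminus T_k$, they supply a $k$-admissible $\beta_i$ and a $\tau_k$-block covering the support of $e_i-\beta_i$. The recommendation is
$$\hat\mu(i)=\operatorname{av}(e_i-\beta_i)+\beta_i\cdot\hat\mu,\qquad J_n=\arg\max_i\hat\mu(i).\tag{4}$$

**Lemma 3.** *If on the good event $\|w_i-W^\top\beta_i\|\le C\ell\eta_k$ for all such $k$ and $i$, then $\mathbb Er_n\le\epsilon$.*

*Proof.* Let $E_k=\max_{i\in T_k}|\hat\mu(i)-\mu(i)|$. On the good event, Lemma 2 and $\sigma\le\eta_k$ give
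$$E_0\le2\epsilon/\ell^3,\qquad E_{k+1}\le(1+3/\ell)E_k+C\epsilon/\ell^2.$$
Since $K\le\ell$, we get $E_K\le C\epsilon/\ell\le\epsilon/4$, so $r_n\le\epsilon/2$. Off the good event, $r_n\le2$. ∎

### 3.2 Unknown kernel with an oblivious sampler

The oblivious sampler tries every set of helpers in the pool. The recommendation strategy recognises a useful set by its small empirical variance, and never estimates the kernel.

> **Algorithm 1.** For each $k<K$ and $i\in T_{k+1}\setminus T_k$:
>
> 1. The sampler plays a $\tau_k$-block on $A\cup\{i\}$ for every $A\subseteq T_k$ of size $s$.
> 2. The recommendation strategy selects the block, and the $k$-admissible $\beta_i$ supported on its set $A$, that minimise $\operatorname{sd}(e_i-\beta_i)$.
>
> Recommend by (4).

**Theorem 2.** *If $m=d$, then $n_{\rm obl}=\tilde O((1+N\omega)/\epsilon^2)$. If $m>d$, then $n_{\rm obl}=\tilde O((1+N\omega^2)/\epsilon^2)$.*

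*Proof.* On the good event, (3) with $y=w_i$ and Lemma 2 give a candidate with standard deviation at most $3\eta_k+3\sigma\le6\eta_k$. Lemma 2 holds for all $f$ simultaneously, so the minimiser satisfies
$$\|w_i-W^\top\beta_i\|\le2(6\eta_k+3\sigma)\le18\eta_k.$$
Hence Lemma 3 applies.

An arm at level $k$ uses at most $N_k^s=\tilde O(\eta_k^{-q})$ blocks, each of length $\tilde O(\eta_k^2/\epsilon^2)$. Here $q\in\{0,1\}$, so (2) bounds the number of rounds by $\tilde O((1+N\eta_*^{2-q})/\epsilon^2)$. If $m>d$, then $q=0$ and $\eta_*=\tilde O(\omega)$. If $m=d$, then $q=1$ and $\gamma=d-1\ge1$, so $N\eta_*=\tilde O(N\omega+1)$. ∎

### 3.3 Unknown kernel with an adaptive sampler

For $m<d$, trying every set costs all that the cancellation saves. The adaptive sampler instead locates each row. An admissible combination of arms already located serves as a beacon, and $\operatorname{sd}(e_i-\beta)$ measures the distance from $w_i$ to that beacon. Closer beacons give more precise measurements.

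The following numbers will bound the location errors, for suitable constants $C_0,C_1\ge1$:
$$g_0=C_0\omega,\qquad g_{k+1}=(1+4C_1/\ell)g_k+3C_1\omega,$$
$$\alpha_{k,0}=C_0\eta_0,\qquad\alpha_{k,j+1}=(1+C_1/\ell)g_k+(C_1/\ell)\alpha_{k,j}+C_1\omega.$$

> **Algorithm 2.**
>
> 1. Play an $\epsilon$-block on every pair in $T_0$ and record the empirical covariances. Choose as *anchors* the $d$ arms whose estimated covariance matrix $\hat G$ has the largest least eigenvalue. (If it is not positive, stop and recommend arm 1.) Play an $\eta_0$-block on every pair consisting of an anchor and an arm outside $T_0$. For all $i$, set $\hat w_i=\hat G^{-1/2}\hat c_i$, where $\hat c_i$ lists the estimated covariances of $i$ with the anchors.
> 2. For $k=0,\dots,K-1$, for $i\in T_{k+1}\setminus T_k$, and for $j=0,\dots,\ell-1$, put $p=\hat w_i$ and $D=\ell(\alpha_{k,j}+g_k+\eta_k)$. For each $a\in[d]$:
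>    - Choose a $k$-admissible $\beta$ for which $\hat b=\hat W^\top\beta$ is closest to $p+De_a$.
>    - Play a $\tau_k$-block on the support of $e_i-\beta$.
>    - Set $\hat w_i(a)=p(a)+\|\hat b-p\|-\operatorname{sd}(e_i-\beta)$.
> 3. For $k<K$ and $i\in T_{k+1}\setminus T_k$, choose a $k$-admissible $\beta_i$ minimising $\|\hat w_i-\hat W^\top\beta_i\|$. Play a $\tau_k$-block on the support of $e_i-\beta_i$. Recommend by (4).

**Theorem 3.** *For every $m$,*
$$n_{\rm ad}=\tilde O\left(\frac{1+N\omega^2+N^{1-2\gamma}}{\epsilon^2}\right).$$

*Proof.* Step 1 takes $\tilde O(\epsilon^{-2}+N)$ rounds, and $N\le N\omega^2/\epsilon^2$. Steps 2 and 3 use $d\ell+1$ blocks per arm. So (2) with $a=2$ gives the number of rounds. It remains to check the hypothesis of Lemma 3 on the good event.

*Step 1.* Richness of $T_0$ implies that every unit vector $y$ has $|u_j\cdot y|\ge1/4$ for some $j\in T_0$. Hence every unit vector $y$ also has $|w_j\cdot y|\ge1/(4\sqrt L)$ for some $j\in T_0$. Choosing $y$ repeatedly, orthogonal to the rows found so far, gives $d$ rows whose Gram matrix has least eigenvalue at least $c$.

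By Lemma 2 with $f=e_i\pm e_j$, a $\tau$-block estimates $w_i\cdot w_j$ within $C(\tau+\sigma)$. Since $\omega\le\ell^{-4}$, both $\hat G$ and the true Gram matrix $G$ of the anchors have least eigenvalue at least $c/2$.

If $W_A$ is the matrix of anchor rows, then $G^{-1/2}W_A$ is orthogonal. Apply it to all $w_i$; this affects neither (3) nor Lemma 2. The inverse square root is Lipschitz on matrices with least eigenvalue at least $c/2$. So, for a suitable $C_0$, the error $\|\hat w_i-w_i\|_\infty$ is at most $g_0$ on $T_0$ and at most $C_0\eta_0$ elsewhere.

*Step 2.* Since $C_1/\ell\le1/2$ and $K\le\ell$, the recursions give
$$g_k\le C\ell\omega,\qquad\alpha_{k,j}\le2^{-j}C_0\eta_0+(1+4C_1/\ell)g_k+2C_1\omega.$$
In particular, $\alpha_{k,\ell}\le g_{k+1}$ and $D\le C\ell^{-2}$.

Suppose the errors on $T_k$ are at most $g=g_k$, and $\|p-w_i\|_\infty\le\alpha=\alpha_{k,j}$. We show that the update has error at most $\alpha_{k,j+1}$. In this calculation, $O(\cdot)$ hides constants depending only on $d$.

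The target $p+De_a$ is within $2D\le1/(\ell\sqrt L)$ of $w_i$. By (3) and the choice of $\beta$,
$$\|\hat b-p-De_a\|\le2\eta_k+2\sqrt d\,g=O(D/\ell).$$
Put $b=W^\top\beta$, so that $\|\hat b-b\|_\infty\le(1+3/\ell)g$. Both $\hat b-p$ and $b-w_i$ lie within $O(D/\ell)$ of $De_a$. On the segment joining them, the gradient of the norm is therefore within $O(1/\ell)$ of $e_a$. Hence
$$\|\hat b-p\|-\|b-w_i\|=(\hat b-b)(a)+(w_i-p)(a)+O\big((g+\alpha)/\ell\big).$$
Lemma 2 gives
$$\big|\operatorname{sd}(e_i-\beta)-\|b-w_i\|\big|\le2\tau_kD+3\sigma=O\big((g+\alpha)/\ell+\omega\big).$$
Substituting both into the update yields
$$\hat w_i(a)-w_i(a)=(\hat b-b)(a)+O\big((g+\alpha)/\ell+\omega\big).$$
This is at most $\alpha_{k,j+1}$ in absolute value, for some $C_1$ depending only on $d$. Induction on $j$ and $k$ shows that all final errors are at most $g_K\le C\ell\omega$.

*Step 3.* For admissible $\beta$, the norms $\|w_i-W^\top\beta\|$ and $\|\hat w_i-\hat W^\top\beta\|$ differ by at most $3\sqrt d\,g_K$. By (3),
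$$\|w_i-W^\top\beta_i\|\le2\eta_k+6\sqrt d\,g_K\le C\ell\eta_k.\qquad∎$$

**Remark 1.** If the environment chooses the stopping time, run either algorithm with accuracies $\epsilon_0,\epsilon_0/2,\dots$ and keep the last completed recommendation. This changes only logarithmic factors.

### 3.4 Lower bound

Let $H(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance. It is subadditive over products and does not increase under maps. Total variation distance is at most $\sqrt{2H}$.

Let $\zeta$ have density $\cos^2(\pi y/2)$ on $[-1,1]$. Its variance is $1/3-2/\pi^2>1/8$. The derivative of the square root of this density has squared $L^2$ norm $\pi^2/4$, so shifting $\zeta$ by $a$ gives $H\le\pi^2a^2/8$.

Take all coordinates of $v_t$ and $z_t$ independent, distributed as $\zeta/\sqrt d$ and $\sigma\zeta$ respectively. This is allowed because $L\ge8d$. For $\Delta=17\epsilon$, let $P_0$ have $\mu=0$ and let $P_i$ have $\mu=\Delta e_i$. For $i\in S$, define
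$$\rho(i,S)=\operatorname{dist}\big(u_i,\operatorname{span}\{u_j:j\in S\setminus\{i\}\}\big).$$

Given $U$, let $H_{i,S}$ be the distance $H$ between the laws of one observation of $S$ under $P_0$ and $P_i$. It vanishes if $i\notin S$. If $i\in S$ and $\rho(i,S)>0$, the change of mean on $S$ can be produced by shifting $v_t$ by a vector of length $\Delta/\rho(i,S)$. It can also be produced by shifting $z_t(i)$ by $\Delta$. Together with $H\le1$, this gives
$$H_{i,S}\le\frac{C\epsilon^2}{(\rho(i,S)+\omega)^2}.\tag{5}$$

**Lemma 4.** *Fix a kernel. Suppose a set $B$ of at least two arms has $\rho(i,S)\ge\delta$ whenever $i\in B\cap S$ and $|S|\le m$. If $n\le c|B|(\delta+\omega)^2/\epsilon^2$, then every algorithm has expected simple regret at least $\Delta/8$ under some $P_i$, even if it knows the kernel.*

*Proof.* Let $n_i$ count the rounds that probe $i$, and put $M=\lfloor4mn/|B|\rfloor$. At most a quarter of the arms of $B$ have $n_i>M$, and at most half of them equal $J_n$. So for some $i\in B$, the event $F=\{J_n\ne i,\ n_i\le M\}$ has $P_0[F]\ge1/4$.

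Stop the algorithm just before its $(M+1)$-th probe of $i$. The stopped history determines $F$. Let $h=\max_SH_{i,S}$. Conditioning on the internal randomness and inducting on the rounds shows that the two laws of this history satisfy $1-H\ge(1-h)^M$. By (5), their total variation distance is at most $\sqrt{2Mh}\le1/8$. Thus $P_i[J_n\ne i]\ge1/8$. ∎

**Theorem 4.** *We have $n_{\rm obl}\ge n_{\rm ad}\ge c(1+N\omega^2+N^{1-2\gamma})/\epsilon^2$. Moreover,*
$$n_{\rm obl}\ge\frac{cN}{\epsilon^2}\times\begin{cases}1&m\le d-2,\\ 1/\ln(4/\omega)&m=d-1,\\ \omega&m=d.\end{cases}$$

*Proof.* Let the rows be uniform on the ball.

*The term $1/\epsilon^2$.* Compare $\mu=\theta Ue_1$ with $\mu=-\theta Ue_1$. These differ by a shift of the seed, so one round has $H\le C\theta^2$ even if all arms are observed. For $n\le c/\theta^2$, the total variation distance given $U$ is at most $1/2$. The two regrets of any arm sum to at least $\theta|u_1(1)-u_2(1)|$. So one of the expected regrets is at least $c\theta$. Take $\theta=C\epsilon$.

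*The other adaptive terms.* If $m>d$, apply Lemma 4 with $B=[N]$ and $\delta=0$. Otherwise put $\delta=cN^{-\gamma}$, and let $B$ contain all arms that satisfy the condition of that lemma. By (1),
$$\mathbb P[i\notin B]\le CN^s\delta^q\le1/8.$$
With probability at least $1/2$ we therefore have $|B|\ge3N/4$, and so $|B|\ge2$. On this event the environment uses the $P_i$ supplied by Lemma 4. If $n\le cN(\delta+\omega)^2/\epsilon^2$, the expected regret is at least $\Delta/16>\epsilon$.

*Oblivious samplers.* For fixed $S\ni i$, (1) gives
$$\mathbb E(\rho(i,S)+\omega)^{-2}\le C\int_0^\infty\frac{\min\{1,y^q\}}{(y+\omega)^3}\,dy=:\psi.$$
Here $\psi\le C$ for $q\ge3$, $\psi\le C\ln(4/\omega)$ for $q=2$, and $\psi\le C/\omega$ for $q=1$.

Regard $P_0$ and $P_i$ as joint laws of the kernel, the schedule and the observations. The schedule is independent of the kernel, so (5) gives $\sum_iH(P_0,P_i)\le Cmn\epsilon^2\psi$. Therefore
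$$\frac1N\sum_iP_i[J_n=i]\le\frac1N+\sqrt{\frac{Cn\epsilon^2\psi}N}\le\frac34$$
whenever $n\le cN/(\epsilon^2\psi)$. Some $P_i$ then has expected regret at least $\Delta/4>\epsilon$. ∎

Theorems 1–4 prove Table 1. Since $2\gamma\ge1$ exactly when $3m\ge d+3$, they also answer the question in the introduction.

**Corollary 1.** *Let $\sigma=0$, $\epsilon=1/N$ and $N\to\infty$. Then $n_{\rm obl}=\tilde O(\epsilon^{-2})$ if and only if $m\ge d$, and $n_{\rm ad}=\tilde O(\epsilon^{-2})$ if and only if $m\ge d/3+1$.*

The exponent in Theorem 3 does not extend to all kernels.

**Theorem 5.** *Let $m=3$, $d\ge9$, $N\ge3$ and $p=\lfloor\sqrt d\rfloor-1$. There is a kernel with rows in the unit ball on which every algorithm needs $cN^{1-2/p^2}/\epsilon^2$ rounds to guarantee $\mathbb Er_n\le\epsilon$.*

The proof is in the supplementary material.

**Remark 2.** For $d=9$ this exponent is $1/2$, against $3/7$ for random kernels. As $d\to\infty$ it is $1-(2+o(1))/d$. To first order, three probes then do no better on these kernels than two probes do on random ones.

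## 4 Conclusion and future work

For an unknown random kernel, we determined the cost of pure exploration for every number of probes, up to logarithmic factors. Withholding feedback from the platform roughly triples the number of workers who must share each task before $N$ leaves the $1/\epsilon^2$ term.

Our constants and powers of logarithms depend on $d$ and are not optimised. The upper bounds also require a well-conditioned seed covariance. We have not determined the exponent for worst-case kernels, which Theorem 5 shows can be larger. It would also be interesting to know how many rounds of feedback are needed to reach the adaptive rate.

## 5 Supplementary material

### 5.1 Proof of Lemma 1

Fix a unit vector $y$ and extend it to an orthonormal family $y,y_1,\dots,y_{s-1}$. Put $\lambda=1/(40s\ell)$, $\theta=1-10s\lambda$ and $h=\lambda\eta$.

Call a tuple $(a_1,\dots,a_s)$ of vectors *good* if $\|a_j-\theta y-\lambda y_j\|\le\lambda/(2s)$ for $j<s$, and $a_s$ is within $h$ of the parallelepiped
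$$\Pi=\Big\{t_0y-\sum_{j<s}t_ja_j:\ t_0\in[s\theta,s\theta+\lambda],\ t_j\in[1,1+\lambda]\Big\}.$$
For a good tuple, the coefficients $\beta=(t_1,\dots,t_{s-1},1)/t_0$ satisfy
$$\|\beta\|_1\le\frac{1+\lambda}\theta\le1+\frac1\ell,\qquad\Big\|\sum_j\beta_ja_j-y\Big\|\le2h\le\frac\eta2.$$

*One tuple.* All members of a good tuple lie within $4s\lambda$ of $\theta y$, and hence in the unit ball. The projections of $a_1,\dots,a_{s-1}$ onto $y^\perp$ form a matrix within $\lambda/2$ of $\lambda[y_1,\dots,y_{s-1}]$ in operator norm. So $\Pi$ has $s$-dimensional volume at least $\lambda^s(\lambda/2)^{s-1}$. By the lower bound on the densities, any $s$ distinct rows are good with probability at least $\kappa h^q$, where $\kappa=c\lambda^{d(s-1)+2s-1}$.

Conversely, each member of a good tuple lies within $h$ of the span of $y$ and the other members, because $t_j\ge1$ for $1\le j<s$. By (1), given all rows except one of its members, a tuple is good with probability at most $Ch^q$.

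*Many tuples.* Take $s$ disjoint groups of $P=\lceil h^{-q/s}\rceil$ arms. Let $X$ count the good tuples whose $j$-th member comes from the $j$-th group. Of two distinct tuples, the second contains an arm absent from the first. Hence
$$\mathbb EX\ge\kappa P^sh^q,\qquad\mathbb EX^2\le(1+CP^sh^q)\,\mathbb EX.$$
Since $P^sh^q\ge1$, Cauchy–Schwarz gives $\mathbb P[X>0]\ge c\kappa$.

Repeat this with $\lceil C\ell/\kappa\rceil$ disjoint collections of groups, using at most $\Lambda\eta^{-q/s}$ arms in total. All of them fail with probability at most $4^{-\ell}(\epsilon/5)^d$. A union bound over an $\eta/2$-net of the unit sphere, of size at most $(5/\eta)^d$, proves the property for all unit $y$. Scaling proves it for all $y$. ∎

### 5.2 Proof of Theorem 5

Put $D=p(p+1)$, so that $1+D+p\le d$. Let $b\ge4$ be the least even integer with $(b/2)^{Dp}\ge N$. Choose $N$ distinct points $a\in\{0,\dots,b^p-1\}^D$ all of whose base-$b$ digits are less than $b/2$. Define
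$$u_a=c_0\Big(1,\ \frac a{b^p},\ \frac{\|a\bmod b\|^2}{b^2},\ \dots,\ \frac{\|a\bmod b^p\|^2}{b^{2p}}\Big),$$
with coordinatewise remainders. Pad these rows with zeros, and choose the constant $c_0$ so that they lie in the unit ball.

Take three distinct points $a_1,a_2,a_3$ and real coefficients $\beta_1=1,\beta_2,\beta_3$. Let $\theta=\|\sum_i\beta_iu_{a_i}\|$. We show that $\theta\ge cb^{-p-1}$.

Let $j\in[p]$ be the least index for which the three vectors $\lfloor a_i/b^j\rfloor$ agree. Put $y_i=(a_i\bmod b^j)/b^j\in[0,1]^D$. Then $a_i=a_0+b^jy_i$ for a common $a_0$ with $\|a_0\|_\infty\le b^p$, so
$$\Big|\sum_i\beta_i\Big|+\Big\|\sum_i\beta_iy_i\Big\|+\Big|\sum_i\beta_i\|y_i\|^2\Big|\le C\theta b^{p-j}.$$

Consider the function $(y-y_2)\cdot(y-y_3)$ and the $2\times2$ minors of the matrix $[\,y-y_2,\ y-y_3\,]$. Each is a linear combination, with bounded coefficients, of $1$, the coordinates of $y$, and $\|y\|^2$. Each vanishes at $y_2$ and $y_3$. Their values at $y_1$ are therefore at most $C\theta b^{p-j}$ in absolute value. By Lagrange's identity,
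$$\|y_1-y_2\|\,\|y_1-y_3\|\le C\theta b^{p-j}.$$

Both factors on the left are at least $b^{-j}$. By the minimality of $j$, the vector $\lfloor a_1/b^{j-1}\rfloor$ differs from $\lfloor a_i/b^{j-1}\rfloor$ for $i=2$ or $i=3$. The restriction on the digits then gives $\|a_1-a_i\|\ge b^{j-1}/2$, so one factor is at least $1/(2b)$. Hence $\theta\ge cb^{-p-1}$.

Since $b\le CN^{1/(Dp)}$, we obtain $\rho(i,S)\ge cN^{-1/p^2}$ whenever $|S|=3$, and hence also for smaller $S$. Lemma 4 with $B=[N]$ completes the proof. ∎
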